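# Centroid-Radius Clustering via Support Vectors

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bayesian posterior can be simplified by replacing every data point with the centroid of its cluster, subject to a bound $\delta$ on how far any point moves. We ask how many clusters this takes when the data already lie in a ball of radius $r$. One cluster need not suffice, because its centroid can be almost $2r$ from a data point. We show that the answer has a threshold at $\delta=r$, uniformly in the dimension. For fixed $\varepsilon$ and a large number $N$ of points, the worst case needs $\Theta(1/\varepsilon)$ clusters at $\delta=(1+\varepsilon)r$, and $\Theta(\varepsilon N)$ at $\delta=(1-\varepsilon)r$. At $\delta=r$ it needs between order $\log N$ and order $\log^2N$, and the largest cluster that can be guaranteed has $\Theta(N/\log N)$ points. The upper bounds are attained in randomized polynomial time, using the support vectors of a one-class classifier with truncated loss. In contrast, no incremental algorithm that maintains the radius bound can keep the number of clusters bounded when $\delta<\sqrt2\,r$.

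## 1 Introduction

Exact Markov chain Monte Carlo reads all $N$ observations at every step. Song [14] reduces this cost by dividing the data into $c$ clusters and replacing each point with its cluster's centroid. The quality of the clustering is measured by its *radius* $\delta$, the largest distance from a point to the centroid of its own cluster. Song bounds the KL error of the resulting posterior by a multiple of $N\delta^2$, and gives an incremental algorithm that enforces a prescribed $\delta$. The number of clusters that a prescribed $\delta$ requires is not analysed there.

This radius is harder to control than its relatives. In $k$-center clustering [8], a subset of a feasible cluster can be served by the same center. The raw clusters of Allen-Zhu, Yuan and Sridharan [2] bound only a mean squared distance, which any enclosing ball controls. In Song's definition the center is dictated by the cluster, and every point must be close to it. Deleting points can therefore destroy feasibility. Is a dataset that is covered by a few balls also well clustered in this sense, at about the same radius?

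Elementary arguments give weak answers. Points in a unit ball form one cluster of radius at most $2$, and a volume argument splits them into $2^{O(d)}$ clusters of radius at most $1$. For radius $1+\varepsilon$, one can repeatedly delete a point that is too far from the current centroid. Each deletion lowers the sum of squared deviations, initially at most $N$, by more than $(1+\varepsilon)^2$. So $\Omega(\varepsilon N)$ points survive, and repeating gives $O(\varepsilon^{-1}\log N)$ clusters. This bound grows with $N$ and says nothing at $\varepsilon=0$.

We know of no earlier treatment of the question. The closest dimension-free results are the core-sets of size $\lceil1/\varepsilon\rceil$ for enclosing balls of Bădoiu and Clarkson [4], and the no-dimensional Tverberg partitions of [1, 9]. The former choose a few points and an adjustable center. The latter bring the convex hulls of the parts close to a common point. Radius constraints have also been added to the $k$-means objective [10]. None of these results bounds the number of parts that lie close to their own centroids.

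Our contributions are as follows.

- We prove that $O(1/\varepsilon)$ clusters suffice at radius $1+\varepsilon$, for every $N$ and every dimension. This is optimal.
- With no loss in radius, we find a cluster of the optimal size $\Omega(N/\log N)$. Hence $O(\log^2N)$ clusters suffice at radius $1$, and $O(\varepsilon N+\log^2N)$ at radius $1-\varepsilon$.
- We show that incremental algorithms need $\Omega(\log N)$ clusters at any radius below $\sqrt2$. Song's algorithm can open $N-O(1)$ clusters when two suffice.

Section 2 fixes notation, Section 3 presents the method and the main results, and Section 4 describes the hard datasets. All proofs are in the Appendix.

## 2 Notation

A dataset is a list $X=(x_1,\dots,x_N)$ in $\mathbb R^d$, with $N\ge2$ and repetitions allowed. As in [14], a clustering is any partition of the index set $[N]$. Unless stated otherwise, $\|x_i\|\le1$. The symbols $O,\Omega,\lesssim$ hide absolute constants, except where a subscript shows a dependence.

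A *weight* is a vector $w\in[0,1]^N$, and we identify a set with its indicator vector. For $w\neq0$ put
$$|w|=\sum_iw_i,\qquad \Sigma(w)=\sum_iw_ix_i,\qquad \mu(w)=\frac{\Sigma(w)}{|w|},\qquad \operatorname{rad}(w)=\max_{i:\,w_i>0}\|x_i-\mu(w)\|.$$
We call $|w|$ the *mass* of $w$. Deleting coordinates of the data never increases a radius.

**Definition 1.** Let $c_\delta(X)$ be the least number of clusters of radius at most $\delta$ that partition $[N]$. Let $F(N,\delta)$ be the maximum of $c_\delta(X)$ over all datasets of at most $N$ points in a unit ball of any dimension.

**Definition 2.** The *margin* of $i$ with respect to $u\in\mathbb R^d$ is $\langle x_i,u\rangle$. A weight $a\ne0$ is *$U$-pointed* if some $u^*$ with $\|u^*\|^2\le U$ gives margin at least $1$ to every index in the support of $a$. This forces $U\ge1$.

The *row sums* of $w$ are the numbers $\langle x_i,\Sigma(w)\rangle$ for $i$ in its support. Their $w$-weighted average is
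$$\Phi(w)=\|\Sigma(w)\|^2/|w|.$$

**Lemma 1.** If every row sum of $w$ is at least $\alpha$, then
$$\operatorname{rad}(w)^2\le1-\frac{2\alpha-\Phi(w)}{|w|}.$$
Equality holds if all $x_i$ are unit vectors and $\alpha$ is the smallest row sum.

We use two published algorithms. Both run in randomized polynomial time.

**Fact A** (Nesterov [12]). Given vectors $v_i$, one can find, with high probability, signs $\xi_i$ for which $\|\sum\xi_iv_i\|^2$ is at least half its maximum over all signs.

**Fact B** (Bansal, Dadush, Garg and Lovett [5, Theorem 1.3]). Given vectors $v_1,\dots,v_n$ of norm at most $1$ and $z\in[-1,1]^n$, one can sample signs $\xi_i$ such that $Z=\sum(\xi_i-z_i)v_i$ satisfies $\mathbb Ee^{\langle\theta,Z\rangle}\le e^{20\|\theta\|^2}$ for all $\theta$.

## 3 Methodology

An extreme case shows the main idea. Suppose the data are copies of orthonormal vectors $e_1,\dots,e_\ell$, each far more frequent than the next. Grouping identical points gives $\ell$ clusters. Merging whole groups does not help, since the centroid stays near the most frequent vector and the radius is about $\sqrt2$.

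Instead, set aside equally many copies of each of the first $k=\lceil1/\varepsilon\rceil$ vectors. This *reserve* has a centroid of squared norm $1/k$. If it is heavy enough, it can absorb all the rarer points while its centroid barely moves. We obtain $k+1$ clusters of radius at most $1+\varepsilon$.

For general data we need reserves at several scales. By Lemma 1, a reserve should have nearly equal row sums. Support vectors with nearly equal margins have exactly this property.

### 3.1 Computational overhead

A sampling step for the centroid posterior evaluates one likelihood term per cluster. Thus $c_\delta(X)$ is the least cost per step that is compatible with radius $\delta$, and $c_\delta(X)/N$ is the best compression ratio.

The clustering is computed once. By polynomial time we mean polynomially many arithmetic operations and calls to solvers for convex quadratic and semidefinite programs.

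### 3.2 A margin-based clustering algorithm

We use a one-class support vector machine [13] with a truncated loss. That truncation confines the support vectors to a band of margins is an idea from ramp-loss classification [6].

Let $a$ be $U$-pointed, with support $A$ and smallest positive entry $a_{\min}$. For $I\subseteq A$ define
$$L(u,I)=\sum_{i\in I}a_i(1-\langle x_i,u\rangle)_+^2+\frac1{25}\sum_{i\in A\setminus I}a_i .$$

**Algorithm 1 (margin sweep).** Set $I=A$. For $\tau$ running upward through the powers of two, starting at or below $a_{\min}/(16U)$:

1. Let $u$ minimize $\|u\|^2+L(u,I)/\tau$.
2. If some $i\in I$ has margin below $3/4$, delete it from $I$ and go to 1.
3. If some $i\in A\setminus I$ has margin above $5/6$, insert it into $I$ and go to 1.
4. Record $u_\tau=u$, $I_\tau=I$, $L_\tau=L(u,I)$ and $G_\tau=\|u\|^2+L_\tau/\tau$. Record the weight $w_\tau$ with entries $a_i(1-\langle x_i,u\rangle)_+$ on $I$ and $0$ elsewhere.

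**Lemma 2.** The records do not depend on the starting scale, so they are defined for all $\tau\in2^{\mathbb Z}$. There are at most $100\tau U/a_{\min}$ deletions and insertions at scale $\tau$. Moreover:

1. $\Sigma(w_\tau)=\tau u_\tau$, and the margins on the support of $w_\tau$ lie in $[3/4,1]$. Also $w_\tau\le a/4$, $\ |w_\tau|\ge\tau\|u_\tau\|^2$ and $\|w_\tau\|_2^2\le L_\tau$.
2. $0\le G_\tau\le U$ and $G_{2\tau}\le G_\tau-L_\tau/(2\tau)$.
3. If $\tau\ge|a|$, then $I_\tau=\emptyset$.
4. If $L_{\tau'}\le\kappa\tau$ with $\kappa\le1/100$, then $\|u_{\tau'}-u_\tau\|^2\le2\big(\|u_{\tau'}\|^2-\|u_\tau\|^2\big)+8\kappa$.

At some scale the support vectors carry a large share of the mass.

**Lemma 3.** Let $a$ be $U$-pointed.

1. There are $\tau\ge|a|/(100U)$ and $w\le a$ such that $|w|\ge|a|/(50\log_2(200U))$ and all row sums of $w$ lie in $[3\tau/4,\tau]$. In particular $\operatorname{rad}(w)\le1$.
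2. Suppose the support of $a$ has at most $Mt$ elements, where $M\ge2$ and $t>0$. Then $a$ is the sum of $O(\log(2U)\log M)$ weights of radius at most $1$ and a remainder of mass at most $t$.

Iterating Lemma 3 alone would cost a factor $\log N$. Reserves remove this factor.

**Proposition 1.** If the all-ones weight $\mathbf 1$ is $U$-pointed, then it is a sum of $O(U)$ weights of radius at most $1$. They can be computed in time polynomial in $N$, $d$ and $U$.

### 3.3 Theoretical results

**Theorem 1.** For $N\ge2$ and $0\le\varepsilon\le1$, with $1/0=\infty$,
$$\min\{1/\varepsilon,\ \log N\}\ \lesssim\ F(N,1+\varepsilon)\ \lesssim\ \min\{1/\varepsilon,\ \log^2N\},\tag{1}$$
$$\varepsilon N+\log N\ \lesssim\ F(N,1-\varepsilon)\ \lesssim\ \varepsilon N+\log^2N.\tag{2}$$
Clusterings that attain the upper bounds can be found in randomized polynomial time.

The two sides of (1) match when $\varepsilon\ge1/\log N$. The two sides of (2) match when $\varepsilon\ge\log^2N/N$. The bounds at and below radius $1$ rest on the following sharp result.

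**Theorem 2.** There is an absolute constant $c_0>0$ such that any $n\ge2$ points in a unit ball contain a cluster $S$ with
$$|S|\ge\frac{c_0\,n}{\log n},\qquad \operatorname{rad}(S)^2\le1-\frac{c_0\log n}{n}.$$
It can be found in randomized polynomial time. Conversely, there are $n$ unit vectors among which every cluster of radius at most $1$ has $O(n/\log n)$ points.

By Lemma 1, every $n\times n$ correlation matrix therefore has a principal submatrix of order $\Omega(n/\log n)$ in which each row sum is at least half the average, and this order is optimal. This resembles the search for large nearly regular induced subgraphs [3], except that the entries may have either sign.

**Corollary 1.** Let $k_r(X)$ be the least number of balls of radius $r>0$ that cover an arbitrary dataset $X$ in $\mathbb R^d$. For $0<\varepsilon\le1$,
$$c_{(1+\varepsilon)r}(X)\lesssim k_r(X)/\varepsilon,\qquad k_r(X)\le c_r(X)\lesssim k_r(X)\min\{\log^2N,\ d^2\}.$$

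So if $k$ balls of radius $r$ cover the data, Song's posterior can be built with $\delta=(1+\varepsilon)r$ and compression ratio $O(k/(\varepsilon N))$. This concerns the clustering requirement of [14]; we do not change its KL inequality. The polynomial dependence on $d$ contrasts with Borsuk's problem, where reducing the *diameter* can take $2^{\Omega(\sqrt d)}$ parts [11].

## 4 Evaluation on Hard Datasets

Our claims concern the worst case, so we evaluate them on explicit datasets.

### 4.1 Unrestricted clustering

Slightly negative correlations prevent a heavy group from serving as a reserve for lighter ones.

**Proposition 2.** There are unit vectors $y_1,\dots,y_\ell\in\mathbb R^\ell$ with $\langle y_g,y_h\rangle=-8^{-|g-h|}$ for $g\ne h$. If $X$ consists of $16^g$ copies of $y_g$ for each $g$, then $c_{1+\varepsilon}(X)\ge\ell/2$ for all $0\le\varepsilon\le1/(5\ell)$.

In particular, the factor $d^2$ in Corollary 1 cannot be replaced by $o(d)$.

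### 4.2 Incremental clustering

Call an algorithm *incremental* if it assigns each arriving point irrevocably and keeps every radius at most $\delta$ at all times. Song's algorithm is of this kind. It looks for a neighbor within distance $2\delta$ and tries that neighbor's cluster. It opens a new cluster if there is no such neighbor or if the radius would exceed $\delta$.

**Proposition 3.**

1. Let $1\le\delta<\sqrt2$. There is a sequence of $N$ unit vectors on which every incremental algorithm opens $\Omega_\delta(\log N)$ clusters.
2. Let $1\le\delta<2$. There is a sequence $X$ in the unit ball with $c_\delta(X)\le2$ on which Song's algorithm, using the exact nearest neighbor among all earlier points, opens $N-O_\delta(1)$ clusters.

## 5 Conclusion

Requiring the centers to be centroids multiplies the number of clusters by $\Theta(1/\varepsilon)$ in the worst case, if the radius may grow by a factor $1+\varepsilon$. If the radius may not grow at all, the factor is at most polylogarithmic in $N$. Two gaps remain at exactly the original radius: between $\log N$ and $\log^2N$, and between $d$ and $d^2$. Our constants are large, and we make no claim about practical running time.

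## Appendix

Lemmas 1–3 and Propositions 2–3 do not depend on the theorems. Proposition 1 and Theorem 2 use only the lemmas and the cited tools. Each randomized step below succeeds with at least constant probability and can be repeated.

### Proof of Theorem 1

**Upper bound in (2).** Call $n\ge3$ *admissible* if $c_0\log n/n\ge2\varepsilon$. For admissible $n$, the cluster of Theorem 2 has radius at most $\sqrt{1-2\varepsilon}\le1-\varepsilon$. If no $n$ is admissible, then $\varepsilon=\Omega(1)$ and singletons suffice. Otherwise the admissible integers form an interval $[3,n_*]$, with $n_*=\infty$ when $\varepsilon=0$.

While more than $n_*$ points remain, apply Theorem 2 to any $n_*$ of them and remove the cluster. Since $n_*+1$ is not admissible, this cluster has at least $c_0n_*/\log n_*\ge c_0^2/(4\varepsilon)$ points. There are thus $O(\varepsilon N)$ such steps.

After that, apply Theorem 2 to all remaining points. Each step removes at least a fraction $c_0/\log N$ of them. After $O(\log^2N)$ steps at most two points remain, and they become singletons.

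**Upper bound in (1).** The bound $O(\log^2N)$ is the case $\varepsilon=0$ of (2). So assume $1/\varepsilon\le\log^2N$. The lifted points $(x_i,\sqrt\varepsilon)/\sqrt{1+\varepsilon}$ have norm at most $1$, and margin $1$ with respect to $(0,\sqrt{1+1/\varepsilon})$. By Proposition 1, $\mathbf 1$ is a sum of $k=O(1/\varepsilon)$ weights. For the original points, their radii are at most $\sqrt{1+\varepsilon}\le1+\varepsilon/2$.

Independently assign each $i$ to one of these weights, choosing $w$ with probability $w_i$. Let $S$ be the set assigned to $w$, and let $Z=\sum_{i\in S}(x_i-\mu(w))$. Then $\mathbb EZ=0$ and $\mathbb E\|Z\|^2\le2|w|$. By Chebyshev's inequality,
$$\Pr\big[\,|S|<|w|/2\ \text{ or }\ \|Z\|>\varepsilon|w|/4\,\big]\le\frac{36}{\varepsilon^2|w|}.$$
Outside this event, $\|\mu(S)-\mu(w)\|\le\varepsilon/2$, and hence $\operatorname{rad}(S)\le1+\varepsilon$.

Call $w$ *heavy* if $|w|\ge100k/\varepsilon^2$. With probability at least $0.64$, all heavy weights give clusters of radius at most $1+\varepsilon$. With probability at least $1/2$, the other weights receive at most $200k^2/\varepsilon^2=O(\varepsilon^{-4})$ points in total. When both events occur, (2) divides those points into $O(\log^2(2/\varepsilon))=O(1/\varepsilon)$ clusters of radius at most $1$.

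**Lower bounds.** For (1), apply Proposition 2 with $\ell=\min\{\lfloor1/(5\varepsilon)\rfloor,\lfloor\log_{16}N\rfloor-1\}$. If $\ell<1$, the claim is trivial. The case $\varepsilon=0$ also gives the term $\log N$ in (2).

Finally, take $N$ orthonormal vectors. Any $s$ of them have squared radius $1-1/s$. Radius at most $1-\varepsilon$ thus forces $s\le1/\varepsilon$, so $\varepsilon N$ clusters are needed. ∎

### Proof of Theorem 2

For bounded $n$, a singleton works if $c_0$ is small. So let $n$ be large, and put $K=\log n$. Giving each $x_i$ a private extra coordinate $\sqrt{1-\|x_i\|^2}$, we may assume that all points are unit vectors.

Call a nonempty set $T$ a *core* if $\Phi(T)>K$ and all its row sums are at least $\Phi(T)/2$. Every set with $\Phi>K$ contains a core. Indeed, if $i$ has row sum below $\Phi(T)/2$, then $|T|\ge2$ and $\|\Sigma(T)-x_i\|^2>\Phi(T)(|T|-1)$. So deleting $i$ increases $\Phi$.

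Start with $Y=[n]$. While $|Y|\ge n/2$, apply Fact A to $Y$. If the signs satisfy $\|\sum_Y\xi_ix_i\|^2>2K|Y|$, then one of the two sign classes has $\Phi>K$. Find a core in it, remove the core from $Y$, and continue. Otherwise stop.

**Case I: the removed cores cover more than $n/2$ points.** With independent random signs $\xi_T$, put
$$u=\sum_T\frac{2\xi_T\,\Sigma(T)}{\Phi(T)},\qquad\text{so that}\qquad\mathbb E\|u\|^2=\sum_T\frac{4|T|}{\Phi(T)}\le\frac{4n}K.$$
Let $i\in T$. When $\xi_T=1$, the term of $T$ contributes at least $1$ to $\langle x_i,u\rangle$. The other terms form an independent symmetric variable. Hence $i$ belongs to $A=\{i:\langle x_i,u\rangle\ge1\}$ with probability at least $1/4$, and $\mathbb E|A|\ge n/8$.

The variable $|A|-K\|u\|^2/64$ is at most $n$ and has mean at least $n/16$. So it is at least $n/32$ with probability at least $1/32$. In that event $|A|\ge n/32$, and $A$ is $U$-pointed with $U=64|A|/K$. Lemma 3(1) gives $\tau\ge K/6400$ and a weight $w$ of mass $\Omega(n/\log n)$ with row sums in $[3\tau/4,\tau]$.

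Apply Fact B on the support of $w$, with $v_i=(x_i,1)/\sqrt2$ and $z_i=2w_i-1$. Let $S$ be the set of positive signs. By a union bound, with probability at least $1/2$ the numbers $|S|-|w|$ and $\langle x_i,\Sigma(S)-\Sigma(w)\rangle$, $i\in[n]$, are all $O(\sqrt{\log n})$ in absolute value.

Since $\tau=\Omega(\log n)$, for large $n$ we get $|S|\ge|w|/2$, and the row sums of $S$ lie in $[0.7\tau,1.05\tau]$. Lemma 1 gives $\operatorname{rad}(S)^2\le1-0.35\tau/n$, as required.

**Case II: the procedure stops with $m=|Y|\ge n/2$.** Every signed sum over $Y$ has squared norm at most $4Km$. With $B=2\sqrt{Km}$, this means
$$\sum_{i\in Y}|\langle x_i,v\rangle|\le B\|v\|\qquad\text{for all }v.\tag{3}$$
Let $Q$ contain each index of $Y$ independently with probability $p=\eta/K$, where $\eta=16000^{-2}$. Note that $pB=2\sqrt{\eta pm}$. Put
$$\Psi(S)=\|\Sigma(S)\|^2-|S|=\sum_{i,j\in S,\ i\ne j}\langle x_i,x_j\rangle.$$
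We claim that
$$\mathbb E\max_{S\subseteq Q}|\Psi(S)|\le40\sqrt\eta\,pm.\tag{4}$$
The argument follows the decoupling and symmetrization method of Rudelson and Vershynin [15] for random submatrices.

Let $Y'\subseteq Y$ and let $\mathcal V$ be a bounded set of vectors. By (3), symmetrization, and the contraction principle for Rademacher sums [7, Chapters 4 and 6],
$$\mathbb E\sup_{v\in\mathcal V}\sum_{i\in Q\cap Y'}|\langle x_i,v\rangle|\le pB\sup_{v\in\mathcal V}\|v\|+2\,\mathbb E\sup_{v\in\mathcal V}\langle Z,v\rangle.\tag{5}$$
Here $Z=\sum_{i\in Q\cap Y'}\xi_ix_i$ has independent random signs, so $\mathbb E\|Z\|\le\sqrt{pm}$.

Fix a partition $Y=Y_1\cup Y_2$. Taking $Y'=Y_2$ and $\mathcal V$ the unit ball in (5) gives
$$\mathbb E\max_{T\subseteq Q\cap Y_2}\|\Sigma(T)\|\le3\sqrt{pm}.$$
Next condition on $Q\cap Y_2$, and apply (5) with $Y'=Y_1$ and $\mathcal V=\{\Sigma(T):T\subseteq Q\cap Y_2\}$. Now $Z$ is independent of $Q\cap Y_2$, so after averaging over $Q\cap Y_2$, (3) gives
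$$\mathbb E\sup_{v\in\mathcal V}\langle Z,v\rangle\le\mathbb E\sum_{j\in Q\cap Y_2}|\langle Z,x_j\rangle|\le pB\sqrt{pm}.$$
Together these bounds yield
$$\mathbb E\max_{S\subseteq Q}\big|\langle\Sigma(S\cap Y_1),\Sigma(S\cap Y_2)\rangle\big|\le5pB\sqrt{pm}=10\sqrt\eta\,pm.$$
The average of this inner product over all partitions of $Y$ is $\Psi(S)/4$. This proves (4).

By Markov's and Chebyshev's inequalities, with constant probability $q=|Q|$ lies in $[pm/2,2pm]$ and $|\Psi(S)|\le q/100$ for all $S\subseteq Q$. Starting from $Q$, repeatedly delete an index whose current row sum is below $3/4$. Each deletion raises $\Psi$ by more than $1/2$, so there are at most $q/25$ deletions.

The final set $S$ has $|S|\ge0.96q=\Omega(n/\log n)$. Its row sums are at least $3/4$, and $\Phi(S)=1+\Psi(S)/|S|\le1.02$. Lemma 1 gives
$$\operatorname{rad}(S)^2\le1-0.48/q\le1-0.48K/n.$$

**Sharpness.** Let $\ell$ be least with $\ell4^\ell\ge n$, and put $m=4^\ell=O(n/\log n)$. For $g=1,\dots,\ell$, take a group of $m$ unit vectors with pairwise inner products $\lambda_g=4^g/m\le1$. Make different groups orthogonal, and keep any $n$ of the points.

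Consider a cluster $S$ of radius at most $1$ with $t_h$ points from group $h$. Let $g$ be the lowest group present. The row sums in group $h$ equal $1+\lambda_h(t_h-1)\ge\lambda_ht_h$. The equality case of Lemma 1 gives $\Phi(S)\le2(1+4^g)\le3\cdot4^g$. By Cauchy–Schwarz,
$$|S|^2\le\Big(\sum_{h\ge g}\lambda_ht_h^2\Big)\Big(\sum_{h\ge g}\frac1{\lambda_h}\Big)\le\Phi(S)\,|S|\cdot\frac4{3\lambda_g}\le4m\,|S|.$$
Hence $|S|\le4m$. ∎

### Proof of Corollary 1

A cluster of radius at most $r$ lies in a ball of radius $r$, so $k_r\le c_r$. Assign each point to one covering ball and apply Theorem 1 within each ball. This gives the factors $1/\varepsilon$ and $\log^2N$.

For the factor $d^2$, it suffices to treat the unit ball with $d\ge2$. A point $x$ of norm $s\le1$ has a coordinate of absolute value at least $s/\sqrt d$. So its squared distance to one of the $2d$ points $\pm e_k/\sqrt d$ is at most
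$$s^2-2s/d+1/d\le1-1/d.$$
Apply (1), rescaled, in each of these $2d$ balls with $\varepsilon=1/(2d)$. This gives $O(d^2)$ clusters of radius below $1$. ∎

### Proof of Proposition 1

Run Algorithm 1 with $a=\mathbf 1$, and put $\kappa=10^{-5}$.

**Step 1: selecting $O(U)$ scales.** Let $\tau_0$ be the least power of two that is at least $N$, and put $\tau_{-1}=2\tau_0$. Given $\tau_j$, write $u_j,I_j,L_j,w^j$ for its records, and let $V_j=[N]\setminus I_j$. Set
$$m_j=\kappa\min\{\tau_j,\ \max(|V_j|,1)\}.$$
Let $\tau_{j+1}$ be the largest power of two $\tau$ with $\tau\le m_j$ and $L_\tau\le m_j$. Since $L_\tau\le\tau U$, it exists and is at least $m_j/(2U)$. By Lemma 2(3), $V_0=[N]$.

Define
$$\gamma_j=G_{\tau_j}-G_{\tau_{j-1}},\qquad\Delta_j=\|u_{j+1}-u_j\|,\qquad E_j=\{i:\langle x_i,u_j\rangle<11/12\}.$$
Lemma 2(2) gives $\gamma_j\ge0$ and $\sum_{j\ge0}\gamma_j\le U$. Since $L_{j+1}\le\kappa\tau_j$, Lemma 2(4) applies and telescopes to
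$$\sum_{j<l}\Delta_j^2\le2U+8\kappa l.\tag{6}$$
Each index of $E_{j+1}$ contributes at least $1/144$ to $L_{j+1}$, whether or not it lies in $I_{j+1}$. Therefore
$$|E_{j+1}|\le144\,m_j.\tag{7}$$

If $V_j\ne\emptyset$, then (7) gives $|E_{j+1}|<|V_j|$. So some margin rises from at most $5/6$ to at least $11/12$, and $\Delta_j\ge1/12$. Comparing with (6), there is a first $J$ with $V_J=\emptyset$, and $J\le300U$. Consequently the numbers
$$D_j=2+\gamma_{j-1}+\gamma_j+\Delta_{j-1}^2+\Delta_j^2\qquad\text{satisfy}\qquad\sum_{j=1}^JD_j=O(U).\tag{8}$$

We also need
$$|V_{j-1}|=O(D_j^2)\,\tau_j\qquad(1\le j\le J).\tag{9}$$
Lemma 2(2) gives $|V_{j-1}|\le25L_{j-1}\le50\gamma_{j-1}\tau_{j-1}$. Whichever term attains the minimum in $m_{j-1}$, it follows that
$$|V_{j-1}|\le\kappa^{-1}(1+50\gamma_{j-1})\,m_{j-1}.$$
By the maximality of $\tau_j$, either $2\tau_j>m_{j-1}$ or $L_{2\tau_j}>m_{j-1}$. In the second case, Lemma 2(2) and $4\tau_j\le\tau_{j-1}$ give
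$$\frac{m_{j-1}}{4\tau_j}\le G_{2\tau_j}-G_{4\tau_j}\le\gamma_j.$$
In both cases $m_{j-1}\le(2+4\gamma_j)\tau_j$, which proves (9).

**Step 2: setting aside reserves.** The weights $w^1,\dots,w^J$ may sum to more than $1$ at some indices, so we trim them. For $1\le j\le J$ let
$$H_j=\Big\{i:\sum_{j<l\le J}w^l_i>\tfrac12\Big\},$$
and let $b^j$ be $w^j$ with its entries on $H_j$ set to zero. By Lemma 2(1) and $\tau_l\le\kappa\tau_{l-1}$,
$$\Big\|\sum_{j<l\le J}w^l\Big\|_2\le\sum_{l>j}\sqrt{\kappa\tau_{l-1}}\le2\sqrt{\kappa\tau_j}.$$
Hence $|H_j|\le16\kappa\tau_j$. Since the entries of $w^j$ are at most $1/4$,
$$|w^j-b^j|\le4\kappa\tau_j.\tag{10}$$
For a given $i$, take the first $j$ with $i\notin H_j$, which exists because $H_J=\emptyset$. Then $\sum_lb_i^l\le w_i^j+1/2<1$. Thus $a'=\mathbf 1-\sum_{j=1}^Jb^j$ is a weight.

**Step 3: thinning the rest.** Let $Y_j$ be the set of indices $i$ for which $j$ is least with $i\notin V_j$. The sets $Y_1,\dots,Y_J$ partition $[N]$, and $Y_j\subseteq V_{j-1}\cap I_j$.

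An index in $Y_j\setminus E_{j+1}$ has margin at most $5/6$ for $u_{j-1}$ and at least $11/12$ for $u_{j+1}$. So it has margin at least $1$ for $12(u_{j+1}-u_{j-1})$. The restriction of $a'$ to $Y_j\setminus E_{j+1}$ is therefore zero or $288D_j$-pointed. By (9) and Lemma 3(2), it is the sum of $O(\log^2D_j)$ weights of radius at most $1$ and a remainder of mass at most $\kappa\tau_j$.

Add to this remainder the restriction of $a'$ to $Y_j\cap E_{j+1}$, and call the result $h^j$. It is supported on $I_j$, and (7) gives
$$|h^j|\le145\kappa\tau_j.\tag{11}$$

**Step 4: absorbing the remainders.** Suppose $p=b^j+h^j$ is nonzero. It is supported on $I_j$, where the margins for $u_j$ are at least $3/4$. In particular $\|u_j\|\ge3/4$. By Lemma 2(1), (10) and (11),
$$\|\Sigma(p)-\tau_ju_j\|\le149\kappa\tau_j\le0.002\,\tau_j,\qquad|p|\ge\tau_j(\|u_j\|^2-4\kappa).$$
Thus every row sum of $p$ is at least $0.74\tau_j$, while
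$$\Phi(p)\le\tau_j\,\frac{(\|u_j\|+0.002)^2}{\|u_j\|^2-4\kappa}\le1.01\,\tau_j.$$
Lemma 1 gives $\operatorname{rad}(p)\le1$.

The weights of radius at most $1$ produced in Steps 3 and 4 sum to $\mathbf 1$. By (8), their number is at most $J+\sum_jO(\log^2D_j)=O(U)$.

For the running time, $V_{J-1}\ne\emptyset$ gives $1/25\le L_{J-1}\le\tau_{J-1}U$. Together with $\tau_{j+1}\ge m_j/(2U)$, this gives $\tau_{J+1}=\Omega(U^{-3})$. So the sweep visits $O(\log(NU))$ scales. Each takes polynomial time by Lemma 2, and so does each call to Lemma 3(2), by its proof below. ∎

### Proof of Proposition 2

In each row of the proposed Gram matrix, the off-diagonal entries have absolute sum at most $2/7$. Its eigenvalues are therefore at least $5/7$, and the vectors exist.

Consider a cluster of radius at most $1+\varepsilon$ with $t_h$ copies of $y_h$ and centroid $\mu$. Then
$$\|\mu\|^2\ge\frac57\cdot\frac{\sum t_h^2}{(\sum t_h)^2}\ge\frac5{7\ell}\ge3\varepsilon\ge(1+\varepsilon)^2-1.$$
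Let $g$ be the lowest index present. Expanding $\|y_g-\mu\|^2\le(1+\varepsilon)^2$ gives $\langle y_g,\mu\rangle\ge0$. Hence for every $h>g$,
$$8^{-(h-g)}t_h\le t_g\le16^g.$$
So $t_h/16^h\le2^{-(h-g)}$ for all $h\ge g$, and $\sum_ht_h/16^h\le2$. Summed over all clusters of a partition, the quantity $\sum_ht_h/16^h$ totals $\ell$. There are thus at least $\ell/2$ clusters. ∎

### Proof of Proposition 3

(1) Choose an integer $M$ with $\sqrt2(1-1/M)>\delta$. In phase $g=1,2,\dots$, present $M^g$ copies of the orthonormal vector $e_g$. At the end of phase $g\ge2$, the points of earlier phases form less than a fraction $1/M$ of the data. So they form less than a fraction $1/M$ of some cluster, whose centroid is within $\sqrt2/M$ of $e_g$.

An earlier point would be farther than $\delta$ from this centroid. Hence the cluster contains none, and it was opened in phase $g$. The first $N$ points contain $\log_MN-O(1)$ complete phases.

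(2) Put $\eta=(2-\delta)/4$. With orthonormal vectors $e_i$, let
$$x_1=-e_0,\qquad x_2=(1-\eta)e_0,\qquad x_i=x_2+\eta e_i\quad(i\ge3).$$
These points lie in the unit ball. The clusters $\{1\}$ and $\{2,\dots,N\}$ have radius at most $1$.

Song's algorithm joins $x_2$ to $x_1$. Every later point has nearest neighbor $x_2$, so it is offered only to this cluster. With $s$ points, the cluster's centroid is at distance at least $(2-\eta)(1-1/s)$ from $x_1$. Since $2-\eta>\delta$, its size stays $O_\delta(1)$. Every other point opens a new cluster. ∎

### Proof of Lemma 1

Expand the square:
$$\|x_i-\mu(w)\|^2=\|x_i\|^2-\frac{2\langle x_i,\Sigma(w)\rangle-\Phi(w)}{|w|}.\qquad∎$$

### Proof of Lemma 2

With $I=A$, comparison with $u^*$ shows that the minimum in line 1 is at most $U$. If $\tau\le a_{\min}/(16U)$, this forces every margin to be at least $3/4$. So $I$ does not change at these scales, and the starting scale is irrelevant.

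A deletion lowers $L$ by at least $a_i(1/16-1/25)$, and an insertion lowers it by at least $a_i(1/25-1/36)$. Both amounts exceed $a_{\min}/100$. Line 1 never raises the objective, and doubling $\tau$ lowers it by $L_\tau/(2\tau)$. This proves (2) and the bound on the number of moves.

(1) The optimality condition in line 1 reads $\tau u_\tau=\Sigma(w_\tau)$. Margins on $I_\tau$ are at least $3/4$, and $w_\tau$ vanishes where the margin exceeds $1$. Hence $w_\tau\le a/4$ and
$$|w_\tau|\ge\langle\Sigma(w_\tau),u_\tau\rangle=\tau\|u_\tau\|^2.$$
Since $a_i\le1$, we also have $\|w_\tau\|_2^2\le L_\tau$.

(3) By (1), $\|u_\tau\|\le|a|/(4\tau)\le1/4$. No margin reaches $3/4$, so $I_\tau=\emptyset$.

(4) Write $u=u_\tau$, $u'=u_{\tau'}$ and $\Delta=\|u'-u\|$. The point $u$ minimizes
$$f(v)=\|v\|^2+\frac1\tau\sum_{i\in I_\tau}a_i(1-\langle x_i,v\rangle)_+^2.$$
By strong convexity, $f(u')\ge f(u)+\Delta^2\ge\|u\|^2+\Delta^2$.

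Now bound the sum at $v=u'$. For $i\in I_\tau\cap I_{\tau'}$, the summand equals the contribution of $i$ to $L_{\tau'}$. For $i\in I_\tau\setminus I_{\tau'}$, it is at most $a_i(1/4+\Delta)^2$, while that contribution is $a_i/25$. Since $25(1/4+\Delta)^2\le4+50\Delta^2$,
$$f(u')\le\|u'\|^2+\kappa(4+50\Delta^2).$$
Combining the two bounds and using $50\kappa\le1/2$ proves (4). ∎

### Proof of Lemma 3

(1) Put $n=|a|$ and $R(\tau)=\tau G_\tau$. By Lemma 2(1) and 2(2),
$$R(2\tau)-R(\tau)\le\tau\|u_\tau\|^2\le|w_\tau|.$$
Take powers of two $\tau^-\in(n/(100U),\,n/(50U)]$ and $\tau^+\in[n,2n)$. Then $R(\tau^-)\le n/50$, while Lemma 2(3) gives $R(\tau^+)\ge n/25$.

At most $\log_2(200U)$ doublings separate $\tau^-$ from $\tau^+$. One of them raises $R$ by at least $n/(50\log_2(200U))$. Take $w=w_\tau$ for that scale. Its row sums are $\tau\langle x_i,u_\tau\rangle\in[3\tau/4,\tau]$, so Lemma 1 gives $\operatorname{rad}(w)\le1$.

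(2) Repeat the following until the current mass is at most $t/2$. Move every entry below $1/(2M)$ to the remainder. Then, unless nothing is left, subtract the weight given by (1). The current weight stays $U$-pointed, and each round removes a fraction $\Omega(1/\log(2U))$ of its mass. So there are $O(\log(2U)\log M)$ rounds.

Each index is moved at most once, so the moved entries total at most $t/2$. Together with the final weight they form a remainder of mass at most $t$. Every sweep has $a_{\min}\ge1/(2M)$, so the running time is polynomial in $N$, $d$, $U$ and $M$. ∎

## References

[1] K. Adiprasito, I. Bárány, N. H. Mustafa and T. Terpai. Theorems of Carathéodory, Helly, and Tverberg without dimension. *Discrete Comput. Geom.*, 2020.

[2] Z. Allen-Zhu, Y. Yuan and K. Sridharan. Exploiting the structure: stochastic gradient methods using raw clusters. *NIPS*, 2016.

[3] N. Alon, M. Krivelevich and B. Sudakov. Large nearly regular induced subgraphs. *SIAM J. Discrete Math.*, 2008.

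[4] M. Bădoiu and K. L. Clarkson. Optimal core-sets for balls. *Comput. Geom.*, 2008.

[5] N. Bansal, D. Dadush, S. Garg and S. Lovett. The Gram–Schmidt walk: a cure for the Banaszczyk blues. *STOC*, 2018. arXiv:1708.01079.

[6] R. Collobert, F. Sinz, J. Weston and L. Bottou. Trading convexity for scalability. *ICML*, 2006.

[7] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[8] T. F. Gonzalez. Clustering to minimize the maximum intercluster distance. *Theoret. Comput. Sci.*, 1985.

[9] S. Har-Peled and E. W. Robson. No-dimensional Tverberg partitions revisited. *SWAT*, 2024.

[10] A. I. Humayun, R. Balestriero, A. Kyrillidis and R. Baraniuk. No more than 6ft apart: robust k-means via radius upper bounds. arXiv:2203.02502, 2022.

[11] J. Kahn and G. Kalai. A counterexample to Borsuk's conjecture. *Bull. Amer. Math. Soc.*, 1993.

[12] Y. Nesterov. Semidefinite relaxation and nonconvex quadratic optimization. *Optim. Methods Softw.*, 1998.

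[13] B. Schölkopf, J. Platt, J. Shawe-Taylor, A. Smola and R. Williamson. Estimating the support of a high-dimensional distribution. *Neural Comput.*, 2001.

[14] Q. Song. Approximate inference via clustering. arXiv:2111.14219, 2021.

[15] M. Rudelson and R. Vershynin. Sampling from large matrices: an approach through geometric functional analysis. *J. ACM*, 2007.
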